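# On Order Independence for Declarative Database Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta rules, introduced by Gilad, Deutch and Roy, model triggers that repair a database by deleting tuples. When rules fire one at a time, the repair may depend on the firing order. We study the programs for which it never does. Call a program *local* if its joins are equi-joins and each of its comparisons, over a dense order, concerns a single tuple. Recursion is allowed. We prove that order independence of local programs over all finite databases is decidable, and 2EXPTIME-complete even without recursion. We also prove that every order-independent local program can be compiled into guarded Datalog. Both results fail without locality. A single inequality between two tuples makes order independence undecidable. With inequalities, order-independent programs accept exactly the monotone polynomial-time properties of inputs that come with a successor relation and scratch tables. Some of these programs are equivalent to no Datalog program.

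## 1 Introduction

Deleting tuples is a standard way to restore the integrity of a database [15, 19], and the deletions are often carried out by triggers. Gilad, Deutch and Roy [17] proposed *delta rules* as a common language for such repairs. They observe that database systems resolve competing triggers by incidental criteria, such as name or creation time, so the same rules can yield different repairs. They define four semantics and compare the results. Their *step semantics* fires one rule at a time and asks for the order that deletes the fewest tuples, which is NP-hard to find.

This leaves two questions. Can we tell from the rules alone whether the order ever matters? If it does not, does the repair have a declarative definition? The first is the confluence problem of active databases, whose classical analyses give only sufficient conditions [4, 9]. The second is an analogue, for triggers, of the Datalog form of the CALM conjecture [5, 18].

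**Example 1.1.** Consider the following rules over an academic database. Rules (1) and (2) come from the running example of [17].

```
(0) ΔAuthor(a,n) :- Author(a,n), Left(a)
(1) ΔPub(p,t)    :- Pub(p,t), Writes(a,p), ΔAuthor(a,n)
(2) ΔWrites(a,p) :- Writes(a,p), Pub(p,t), ΔAuthor(a,n)
```

Once an author is deleted, firing (1) can disable (2) and vice versa, so the repair depends on the order. Now add:

```
(3) ΔPub(p,t)    :- Pub(p,t), ΔWrites(a,p)
(4) ΔWrites(a,p) :- Writes(a,p), ΔPub(p,t)
```

The first deletion concerning a paper now leads to the deletion of all its Pub and Writes tuples. The enlarged program has a unique result on every database, although (1) and (2) still do not commute.

### Our Contributions

We answer both questions for *local* programs, in which no comparison relates values from two different atoms. We then show that both answers change when this restriction is lifted (Figure 1).

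**An exact test.** Order independence of local programs over all finite databases is 2EXPTIME-complete (Theorem 4.1). So is deciding whether the step and end semantics of [17] always agree on a local program. One non-local inequality, or one key constraint on the input, makes order independence undecidable (Proposition 4.3).

**A declarative form.** Every order-independent local program can be effectively rewritten into guarded Datalog (Theorem 5.1). This holds even if the program relies on races and transient states. The rewriting needs auxiliary predicates in general (Proposition 5.3).

**The power of inequalities.** On words presented with a successor relation and scratch tables, order-independent programs with inequalities accept exactly the monotone polynomial-time languages (Theorem 5.4). Hence some of them have no Datalog rewriting (Corollary 5.5).

| | Local programs | Programs with non-local ≠ |
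|---|---|---|
| Testing order independence | 2EXPTIME-complete | Undecidable |
| Order-independent programs | Rewritable into guarded Datalog | Not always rewritable into Datalog |

*Figure 1: Summary of results, over all finite databases.*

## 2 Preliminaries

Values are rational numbers. A database $D$ is a finite set of tuples $R(\bar a)$, and relations of arity 0 are allowed. A tuple is *over* a set $V$ if all its values lie in $V$.

**Delta rules [17].** A delta rule has the form
$$\Delta_R(\bar x) \text{ :- } R(\bar x),\ A_1,\dots,A_l,\ \text{comparisons}.$$
Each $A_i$ is a *plain atom* $S(\bar y)$ or a *delta atom* $\Delta_S(\bar y)$. Arguments are variables or constants, and every variable occurs in a body atom. Comparisons use $\ne,<,\le$. Equality is expressed by repeating a term.

A *delta program* $P$ is a finite set of delta rules, and $C$ denotes its set of constants. It is *non-recursive* if the graph with an edge $S\to R$ whenever $\Delta_S$ occurs in the body of a rule for $\Delta_R$ is acyclic.

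An *assignment* in $D$ is a valuation of a rule that satisfies its comparisons and sends every atom, plain or delta, to a tuple of $D$. Its *head* is the image of $R(\bar x)$.

**Guarded Datalog.** We call a Datalog program *guarded* if it meets two conditions. First, each intensional predicate $H$ has a base relation $R_H$, and every rule with head $H(\bar x)$ has $R_H(\bar x)$ in its body. Second, the variables of each comparison occur together in one body atom.

**Guarded negation.** The logic GNFP [12] is built from atoms and equalities using $\wedge,\vee,\exists$ and two further constructs:

- negation $\alpha\wedge\neg\varphi$, where the atom or equality $\alpha$ contains all free variables of $\varphi$;
- least fixpoints $[\mathrm{LFP}_{X,\bar x}\ \alpha(\bar x)\wedge\varphi]$, where $X$ occurs positively in $\varphi$ and the free first-order variables of $\varphi$ are among $\bar x$.

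Fixpoint variables may not serve as the guard $\alpha$.

**Known results.** We use the following four theorems.

- **Fact 1** ([10, 12]; stated with constant symbols in [11, Theorem 2.1]). Finite satisfiability of GNFP sentences is in 2EXPTIME.
- **Fact 2** ([14]). Containment of a Datalog program in a union of conjunctive queries (UCQ), both without comparisons, is 2EXPTIME-hard.
- **Fact 3** ([20]; see [1, Section 17.4]). For every polynomial-time language $L\subseteq\{0,1\}^*$ there is a Datalog program $\Pi_L$, without constants or comparisons, with the following property. Suppose Min, Max and Succ describe the chain $0,\dots,n$, and One and Zero partition it. Then $\Pi_L$ derives the nullary fact Acc iff the word at positions $1,\dots,n$ is in $L$.
- **Fact 4** ([21]). Monotone circuits for perfect matching in $k\times k$ bipartite graphs have size $k^{\Omega(\log k)}$.

## 3 Framework for Order Independence

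### 3.1 Runs and Outcomes

**Definition 3.1.** An assignment in $D$ is *enabled at* $S\subseteq D$ if it sends its plain atoms into $D\setminus S$ and its delta atoms into $S$. A *run* is a sequence $t_1,\dots,t_n$ in which each $t_i$ is the head of an assignment, its *witness*, that is enabled at $\{t_1,\dots,t_{i-1}\}$. An *outcome* is the set of tuples of a run that cannot be extended.

In the terms of [17], $Step(P,D)$ is an outcome of minimum size. The set $End(P,D)$ is the least $S$ that contains the head of every assignment whose delta atoms lie in $S$. Every outcome is contained in $End(P,D)$.

### 3.2 Local Programs

**Definition 3.2.** A comparison is *local* if one body atom contains all its variables. A program is local if all its comparisons are.

The test programs in Tables 1 and 2 of [17] are local. The rules used there to express functional dependencies are not.

Two tuples of a relation have the same *type* if their entries compare in the same way with each other and with the constants in $C$. In a local rule, the truth of the comparisons depends only on the types of the tuples to which the atoms are sent.

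### 3.3 Problem Statement

**Definition 3.3.** Let $O$ be a set of relations. A program $P$ is *order independent on $O$* if, for every database $D$, all outcomes contain the same tuples of relations in $O$. We denote this common set by $Res(P,D)$. When $O$ is not mentioned, it is the whole schema.

**Proposition 3.4.** *If $P$ is order independent on $O$, then $Res(P,D)$ is monotone in $D$ and computable in polynomial time in data complexity.*

Indeed, any maximal run computes it. A run on $D$ is also a run on every $D'\supseteq D$, where it extends to a maximal one.

Monotonicity does not mean that the rules can simply be read as Datalog.

**Example 3.5.** Consider the program

```
ΔR(x,x) :- R(x,x)
ΔG      :- G, R(x,y), ΔR(x,x)
```

It is order independent. It deletes $G$ exactly when $D$ contains $G$, $R(a,a)$ and $R(a,b)$ for some $a\ne b$. End semantics also deletes $G$ from $\{G,R(1,1)\}$.

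## 4 Complexity of Testing Order Independence

**Theorem 4.1.** *Given a local delta program $P$ and a set of relations $O$, deciding whether $P$ is order independent on $O$ is 2EXPTIME-complete. Hardness holds for non-recursive programs without comparisons, with $O$ the whole schema.*

*Proof sketch (full proofs are in the appendix).* A counterexample consists of a database and two runs. Runs are linear orders, and GNFP cannot express transitivity. However, a run only needs each deletion to follow the delta atoms of its witness and to precede any deletion of its other plain atoms. We record the latter constraints in a separate relation, which serves as its own guard. One least fixpoint then states that all the constraints can be met. The order on values is treated similarly, and Fact 1 applies.

For hardness we use Fact 2. We build a program that can avoid deleting a distinguished tuple only by dismantling a Datalog derivation from its root, on a database where the UCQ fails. ∎

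**Corollary 4.2.** *For local programs, deciding whether $Step(P,D)=End(P,D)$ for all $D$ is 2EXPTIME-complete.*

Theorem 4.1 requires locality, and it requires that all databases be admitted as inputs.

**Proposition 4.3.** *Order independence is undecidable for non-recursive programs whose only comparison is one non-local inequality. It is also undecidable for non-recursive programs without comparisons if the databases must satisfy one key constraint.*

## 5 Handling Order-Independent Programs

### 5.1 Algorithm for Local Programs

Datalog cannot test that a tuple has not yet been deleted. Our rewriting records, for each tuple, the orders in which tuples over the same values can be deleted before it.

Let $\rho$ be a sequence of distinct tuples that contains $u$. The *history* of $u$ in $\rho$ is the subsequence, up to and including $u$, of the tuples over $C$ and the values of $u$. Its *shape* is obtained by replacing each value outside $C$ with a placeholder for the first position at which it occurs in $u$. There are finitely many shapes, and a tuple together with a shape determines the history.

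Let $v$ be the largest number of variables in a rule. A *scene* is a pair $(A,\rho)$ such that:

- $A$ is a database with at most $v$ values outside $C$;
- $\rho=u_1,\dots,u_k$ is a nonempty sequence of distinct tuples of $A$;
- some assignment in $A$ with head $u_k$ is enabled at $\{u_1,\dots,u_{k-1}\}$.

The earlier deletions need no justification inside $A$.

> **Algorithm 1: Rewrite.** Input: a local program $P$. Output: a guarded Datalog program $\Pi_P$.
>
> 1. For each shape $\eta$, create a predicate $H_\eta$ whose base relation is that of the last tuple of $\eta$.
> 2. For each scene $(A,\rho)$, let $\eta_i$ be the shape of the history of $u_i$ in $\rho$. Turn the values outside $C$ into variables and output
> $$H_{\eta_k}(u_k)\text{ :- } A,\ \mathit{types}(A),\ H_{\eta_1}(u_1),\dots,H_{\eta_{k-1}}(u_{k-1}).$$
> Here $\mathit{types}(A)$ lists, for each tuple of $A$, all true comparisons $s<s'$ among its values and $C$.
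> 3. For each $H_\eta$ with base relation $R$, output $\mathrm{Del}_R(\bar x)\text{ :- }R(\bar x),H_\eta(\bar x)$.

**Theorem 5.1.**

1. *If a local program $P$ is order independent on $O$, then for every $D$ and $R\in O$, the program $\Pi_P$ derives $\mathrm{Del}_R(\bar a)$ on $D$ iff $R(\bar a)\in Res(P,D)$.*
2. *Conversely, every guarded Datalog program is computed by an order-independent local program, provided the database is given one copy of $R_H$ for each intensional predicate $H$.*

**Example 5.2.** In Example 3.5, the scene with $A=\{R(1,1)\}$ gives $H_1(x,x)\text{ :- }R(x,x)$. The scene with $A=\{G,R(1,1),R(1,2)\}$ and $\rho=R(1,1),G$ gives
$$H_2\text{ :- }G,\ R(x,x),\ R(x,y),\ x<y,\ H_1(x,x).$$
Another scene gives the same rule with $y<x$.

**Correctness:** A derivation of $\Pi_P$ may combine deletions that cannot occur in one run on $D$. We show that they can occur in one run on a larger database, obtained by cloning the values of $D$. That database also has a maximal run in which all clones imitate their originals. Order independence forces the two runs to agree.

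**Complexity:** With $m$ relations of arity at most $a$, a scene has at most $N=m(v+|C|+1)^a$ tuples. Scenes need only be enumerated up to order isomorphism over $C$. So $\Pi_P$ is computed in time exponential in a polynomial of $N$ and $|P|$. This is doubly exponential in general and singly exponential for bounded arity.

End semantics of a local program is guarded Datalog with one intensional predicate per relation. That is not enough for the rewriting.

**Proposition 5.3.** *There is an order-independent program $P$ without comparisons such that no local program $P'$ over the same schema satisfies $End(P',D)=Res(P,D)$ for all $D$.*

### 5.2 Programs with Non-Local Comparisons

For $w\in\{0,1\}^n$, let $D_w$ be the following database over $\{0,\dots,n\}$. The relations Min, Max and Succ describe the chain, and $U=\{i: w_i=1\}$. Every other relation of the schema is a *scratch table* and contains all tuples over $\{0,\dots,n\}$. One scratch table is a nullary relation $G$.

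An order-independent program *accepts* $w$ if $G\in Res(P,D_w)$. A language is *monotone* if it is closed under changing a 0 to a 1.

**Theorem 5.4.** *A language is accepted by an order-independent delta program iff it is monotone and decidable in polynomial time. The only comparison needed is $\ne$.*

Order independence is required here on all relations and all databases, including those not of the form $D_w$.

*Proof sketch.* If $w$ has exactly $r$ ones, then $w_i=0$ iff at least $r$ other positions carry ones. This positive test for a zero is Berkowitz's device for slice functions [13]. We run $\Pi_L$ with this test once for each $r$.

When $r$ is too small, a position can pass both the test for zero and the test for one. We let the two deletions disable each other. The computation then sees some word below $w$, so acceptance is still correct. Such rounds are later erased, which removes all traces of the firing order. Inequalities detect a malformed chain, in which case all scratch tuples are deleted. ∎

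**Corollary 5.5.** *There is an order-independent delta program with inequalities whose result is computed by no Datalog program, even one with arbitrary comparisons.*

## 6 Related Work

**Data repair.** Repair by deletion is studied in [15, 19]. Delta rules, their semantics, and the containments between their results are due to Gilad, Deutch and Roy [17]. Their computational problems take a database as input. Ours concern the behavior of a program on all databases.

**Confluence of rules.** Aiken, Hellerstein and Widom [4] give sufficient conditions for confluence, and for confluence on selected tables, based on commutativity. Baralis and Widom [9] give less conservative conditions. These works cover richer actions than deletion. Abiteboul and Simon [2] study uniqueness of results for nondeterministic extensions of Datalog, and Bailey, Dong and Ramamohanarao [8] study the decidability of termination. Exact tests exist in other models, including terminating constraint handling rules [22] and a class of recursion-free transducer networks [6]. We know of no earlier exact test for recursive deletion rules with arbitrary equi-joins.

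**Guarded logics.** Our upper bound rests on the finite satisfiability theorems of Bárány and Bojańczyk [10] and of Bárány, ten Cate and Segoufin [12]. Bárány, ten Cate and Otto [11] apply them to containment for Datalog with guarded negation. What we add is an encoding of runs in which rules can disable one another.

**Monotonicity and Datalog.** Ameloot, Neven and Van den Bussche [5] prove the CALM conjecture [18] with monotonicity in place of Datalog. They obtain a Datalog version when each node already runs non-recursive Datalog. Theorem 5.1 derives Datalog definability from order independence, for rules whose conditions can become false. It is close in spirit to the preservation theorem of Feder and Vardi [16]. Its lockstep argument is familiar from anonymous networks [7].

Theorem 5.4 borrows from [5] the idea of evaluating a monotone query on part of the input, and combines it with [13]. Using monotone circuit bounds against Datalog is due to Afrati, Cosmadakis and Yannakakis [3].

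## 7 Conclusions and Future Work

For local delta programs, one can decide whether the firing order matters on any database. When it does not, the repair is a guarded Datalog query. Non-local inequalities destroy both properties.

Under key constraints, or over a discrete domain, our test remains a sufficient condition. It would be useful to find classes of keys for which an exact test exists, and fragments for which the test is cheaper. We have not implemented the algorithms, and we do not know whether the size of the rewriting is optimal.

## Appendix: Full Proofs

### Proofs from Section 4

**Proof of Theorem 4.1, upper bound.** Replace each atom $R_i(\bar x)$ by $T(i,\bar x,0,\dots,0)$, for a single relation $T$ of arity $a$, and treat delta atoms likewise. Tuples of $T$ that do not have such a form match no atom, so the problem is unchanged. Let $C$ now denote the constants of the new program.

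We build a sentence over $T$, the constants $C$, a binary relation $L$, relations $S_1,S_2$ of arity $a$, and relations $B_1,B_2$ of arity $2a$. The intended meaning of $L$ is "less than". The relation $S_j$ is an outcome, and $B_j$ means "deleted before".

For a rule $r$, let $\bar z$ be its variables and $\bar h$ its head arguments. Let $\mathit{pl}(r)$ and $\mathit{de}(r)$ be the argument lists of its plain and delta atoms. Let $\mathit{cmp}_r$ be the conjunction of its comparisons, translated as follows:

- $s<s'$ becomes $L(s,s')$;
- $s\le s'$ becomes $L(s,s')\vee s=s'$;
- $s\ne s'$ becomes $L(s,s')\vee L(s',s)$.

Define
$$\mathit{live}_j(\bar x,\bar u)=\big(T(\bar u)\wedge\neg S_j(\bar u)\big)\vee\big(T(\bar u)\wedge(\bar u=\bar x\vee B_j(\bar x,\bar u))\big),$$
$$\mathit{fire}_j(\bar x)=\bigvee_{r\in P}\exists\bar z\Big(\bar x=\bar h\wedge \mathit{cmp}_r\wedge\bigwedge_{\bar u\in \mathit{de}(r)}X(\bar u)\wedge\bigwedge_{\bar u\in \mathit{pl}(r)}\mathit{live}_j(\bar x,\bar u)\Big).$$

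Let $\Phi$ be the conjunction of the following sentences, for $j=1,2$.

(a) $L(c,c')$, for all constants $c<c'$.

(b) $\forall\bar x\,\big(T(\bar x)\to\bigwedge_{s,s'}(s=s'\vee L(s,s')\vee L(s',s))\big)$, where $s,s'$ range over $\bar x$ and $C$.

(c) $\forall x\,[\mathrm{LFP}_{Y,x}\ \forall y\,(L(y,x)\to Y(y))](x)$.

(d) $\forall\bar x\,\big(S_j(\bar x)\to[\mathrm{LFP}_{X,\bar x}\ S_j(\bar x)\wedge\forall\bar y\,(B_j(\bar y,\bar x)\to X(\bar y))\wedge \mathit{fire}_j(\bar x)](\bar x)\big)$.

(e) $\neg\exists\bar z\,\big(\mathit{cmp}_r\wedge\bigwedge_{\bar u\in \mathit{de}(r)}S_j(\bar u)\wedge\bigwedge_{\bar u\in \mathit{pl}(r)}(T(\bar u)\wedge\neg S_j(\bar u))\big)$, for every rule $r$.

(f) $\exists\bar x\,\big(S_1(\bar x)\wedge\neg S_2(\bar x)\wedge\bigvee_{R_i\in O}x_1=i\big)$.

Read $\forall\bar y(\alpha\to\psi)$ as $\neg\exists\bar y(\alpha\wedge\neg\psi)$. Every negation is then guarded by a $T$-, $S_j$- or $B_j$-atom, or has at most one free variable and is guarded by an equality. The variables $X,Y$ occur positively. So $\Phi$ is a GNFP sentence of polynomial size. By Fact 1, it suffices to show that $\Phi$ has a finite model iff $P$ is not order independent on $O$.

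Suppose two maximal runs on $D$ differ on $O$, and number them so that (f) will hold. Take as universe the values of $D$ together with $C$. Let $T=D$ and let $L$ be $<$. Let $S_j$ be the outcome of run $j$ and $B_j$ its strict order. By induction along the run, each deleted tuple enters the fixpoint in (d), using its witness. The other conjuncts are immediate.

Conversely, take a finite model. By (c), $L$ is acyclic, so it extends to a linear order. By (a) and density, we can identify the elements with rationals so that this order is $<$ and each constant symbol denotes its own value. By (b), $L$ coincides with $<$ on the entries of any one $T$-tuple together with $C$. Since $P$ is local, $\mathit{cmp}_r$ is therefore equivalent to the comparisons of $r$ whenever all atoms of $r$ are sent into $T$.

Put $D=T$. By (d), $S_j$ equals the fixpoint. Also $S_j\subseteq D$, because $\bar h\in \mathit{pl}(r)$. Let the *rank* of a tuple be the stage at which it enters the fixpoint. List $S_j$ by increasing rank, breaking ties arbitrarily.

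For $t\in S_j$, consider the assignment that makes $\mathit{fire}_j(t)$ true when $t$ enters. Its delta atoms have smaller rank. Each plain atom $u$ lies outside $S_j$, or equals $t$, or lies in $S_j$ and satisfies $B_j(t,u)$. In the last case $u$ has larger rank than $t$, since $u$ enters only after all its $B_j$-predecessors. So the assignment is enabled when $t$ is reached, and the list is a run. It is maximal by (e), and the two outcomes differ on $O$ by (f). ∎

**Lemma A.1.** *Let $\Pi$ be a Datalog program without comparisons and with nullary goal Goal. Let $q$ be a Boolean UCQ, possibly with inequalities, over its base relations. One can construct in polynomial time a non-recursive delta program $P$, whose only comparisons are those of $q$, with the following property. A database $E$ over the base relations satisfies $\Pi\wedge\neg q$ iff some database with base part $E$ has two outcomes. Moreover, $End(P,D)$ is an outcome for every $D$.*

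*Proof.* Add nullary relations $K,G$, and two relations $I,I'$ for each intensional predicate $I$. Let $X$ range over all the relations $I,I'$. The rules are:

```
(1) ΔK     :- K, Goal
(2) ΔI(x)  :- I(x), β, J1'(y1), ..., Jm'(ym), G, ΔK
(3) ΔI'(x) :- I'(x), I(x), G, ΔK
(4) ΔG     :- G, ΔK, X(x)
(5) ΔG     :- G, ΔK, γ
(6) ΔX(x)  :- X(x), ΔG
```

There is one rule (2) for each rule $I(\bar x)\text{ :- }\beta,J_1(\bar y_1),\dots,J_m(\bar y_m)$ of $\Pi$, where $\beta$ consists of its base atoms. There is one rule (5) for each disjunct $\gamma$ of $q$. The program is non-recursive.

If $D$ lacks $K$ or Goal, the only outcome is $\emptyset$. If it has both but lacks $G$, the only outcome is $\{K\}$. In both cases the outcome equals $End(P,D)$.

Otherwise, let $Y$ consist of $K$, $G$ and all $X$-tuples of $D$. Rules (1), (4) and (6) show that $Y$ is an outcome and equals $End(P,D)$. By (6), every outcome containing $G$ is $Y$. So $D$ has two outcomes iff some outcome avoids $G$.

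Suppose one does. Then $q$ is false, by (5), and all $X$-tuples are deleted, by (4). Each is deleted by (2) or (3). The other $X$-tuples in its witness are present at that moment and belong to relations different from that of the head, so they are deleted strictly later. By backward induction along the run, $\Pi$ derives $I(\bar a)$ from the base part whenever $I(\bar a)$ or $I'(\bar a)$ is in $D$. In particular it derives Goal.

Conversely, let $E$ satisfy $\Pi\wedge\neg q$. List the facts that $\Pi$ derives as $f_1,\dots,f_n$, so that each follows from $E$ and earlier ones. Let $D=E\cup\{K,G\}\cup\{f_i,f_i' : i\le n\}$. Then $K,f_n',f_n,\dots,f_1',f_1$ is a maximal run that avoids $G$. ∎

**Proof of Theorem 4.1, lower bound.** Containment of $\Pi(\bar x)$ in $q(\bar x)$ is equivalent to containment of $\exists\bar x(\Pi(\bar x)\wedge M(\bar x))$ in $\exists\bar x(q(\bar x)\wedge M(\bar x))$, for a fresh base relation $M$. So Fact 2 holds for Boolean queries, and Lemma A.1 reduces it to order independence. ∎

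**Proof of Corollary 4.2.** All outcomes lie in $End(P,D)$. Hence $Step(P,D)\ne End(P,D)$ iff some outcome misses a tuple of $End(P,D)$. In $\Phi$, take $O$ to be the whole schema, replace $\mathit{live}_1(\bar x,\bar u)$ by $T(\bar u)$, and drop (e) for $j=1$. Now (d) forces $S_1\subseteq End(P,D)$, and it is satisfied by $S_1=End(P,D)$ and $B_1=\emptyset$. This gives the upper bound.

For the programs of Lemma A.1, $End(P,D)$ is always an outcome. So the two semantics always agree iff the program is order independent, which gives hardness. ∎

**Proof of Proposition 4.3.** Let $(u_i,v_i)$ be the pairs of nonempty binary words in an instance of Post's correspondence problem. For a word $w$, let $p_w(x,y)$ be the conjunction of $N(z_{j-1},z_j)$ and $A_{w_j}(z_{j-1})$ for $1\le j\le|w|$, where $z_0=x$ and $z_{|w|}=y$. Let $\Pi$ consist of the following rules, for all $i$:
$$M(x,y)\text{ :- }p_{u_i}(s,x),\,p_{v_i}(s,y),$$
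$$M(x',y')\text{ :- }M(x,y),\,p_{u_i}(x,x'),\,p_{v_i}(y,y'),$$
$$\mathrm{Goal}\text{ :- }M(x,x),\,\mathrm{Last}(x).$$
Let $q$ have the three disjuncts
$$N(x,y)\wedge N(x,z)\wedge y\ne z,\qquad A_0(x)\wedge A_1(x),\qquad \mathrm{Last}(x)\wedge N(x,y).$$

A solution, written along a path, gives a database satisfying $\Pi\wedge\neg q$. Conversely, such a database has two $N$-walks from a common start to a Last node, spelling $u_{i_1}\cdots u_{i_m}$ and $v_{i_1}\cdots v_{i_m}$. The walks coincide, because $N$ is functional and Last nodes have no successor. Letters are unique, so the words are equal. Lemma A.1 now gives the first claim. For the second, drop the first disjunct and make the first column of $N$ a key. ∎

### Proofs from Section 5.1

Fix a local program $P$ and a database $D$. For the values $a\notin C$ of $D$, choose pairwise disjoint open intervals $I_a\ni a$ that avoid $C$. A *section* is a map $\sigma$ with $\sigma(a)\in I_a$ that fixes $C$. It preserves order. For $t\in D$, we call $\sigma(t)$ a *copy* of $t$. A copy has the type of $t$, and distinct tuples have no common copy.

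Let $D^*$ be the set of all copies. Runs on $D^*$ are finite sequences, as in Definition 3.1. A *finite blow-up* is the part of $D^*$ obtained by keeping a finite nonempty subset of each $I_a$. Every run on $D^*$ is a run on some finite blow-up.

A *shuffle* permutes each $I_a$ and fixes all other values. It maps copies of $t$ to copies of $t$. By locality, it maps runs on $D^*$ to runs on $D^*$.

**Lemma A.2.** *If $S$ is an outcome on $D$ and $B$ is a finite blow-up, then the copies in $B$ of the tuples of $S$ form an outcome on $B$.*

*Proof.* Let $t_1,\dots,t_n$ be a run with outcome $S$ and witnesses $\alpha_i$. For $i=1,\dots,n$, delete the copies of $t_i$ one by one. For a copy $t'$, choose a section $\sigma$ into the kept values with $\sigma(t_i)=t'$, and use the assignment $\sigma\circ\alpha_i$.

Its delta atoms go to copies of $t_1,\dots,t_{i-1}$, which are deleted. A plain atom goes to $\sigma(u)$ for some $u\notin\{t_1,\dots,t_{i-1}\}$. If $u=t_i$, this is $t'$ itself. Otherwise no copy of $u$ has been deleted. So the assignment is enabled.

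Suppose some assignment is enabled at the end. Map each $I_a$ back to $a$. This preserves types, so by locality it yields an assignment in $D$ enabled at $S$, a contradiction. ∎

**Lemma A.3.** *If $t$ occurs in a run on $D$ with a history of shape $\eta$, then $\Pi_P$ derives $H_\eta(t)$.*

*Proof.* We use induction on the position of $t$. Let $W$ consist of $C$ and the values of the witness of $t$. Let $A$ be the set of tuples of $D$ over $W$. Let $\rho$ be the run up to $t$, restricted to $A$. Then $(A,\rho)$ is a scene, and each tuple of $\rho$ has the same history in $\rho$ as in the run. By the induction hypothesis, the rule of this scene derives $H_\eta(t)$. ∎

**Lemma A.4.** *If $\Pi_P$ derives $H_\eta(t)$ on $D$, then every copy of $t$ is the last tuple of a run on $D^*$ in which its history has shape $\eta$.*

*Proof.* We use induction on the derivation. Because of shuffles, it suffices to treat one copy.

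Let the last rule come from a scene $(A,\rho)$ with $\rho=u_1,\dots,u_k$, applied with a valuation $g$. Then $g$ preserves the type of every tuple of $A$, although it need not be injective. Choose an injective map $\hat g$ that fixes $C$ and satisfies $\hat g(x)\in I_{g(x)}$ for the other values of $A$. For $u\in A$, the map $g$ is injective on the values of $u$, so $\hat g(u)$ is a copy of $g(u)$ with the type of $u$. By locality, $\hat g$ carries the scene to a scene with the same shapes. We may thus assume that $A\subseteq D^*$ and that $u_k$ is a copy of $t$.

Let $W$ consist of $C$ and the values of $A$. Let $V_i$ consist of $C$ and the values of $u_i$. For each $i<k$, the induction hypothesis gives a run $\rho_i$ that ends in $u_i$ and in which $u_i$ has the same history as in $\rho$.

Fix witnesses for $\rho_i$, and let $Z_i$ be the set of values outside $V_i$ that they use. Each $I_a$ is infinite. So, after applying to each $\rho_i$ a shuffle that fixes $V_i$ pointwise, we may assume that $W,Z_1,\dots,Z_{k-1}$ are pairwise disjoint. Call a tuple of $\rho_i$ *private* if it has a value in $Z_i$. The other tuples of $\rho_i$ are exactly the $u_j$ over $V_i$ with $j\le i$, in their order in $\rho$.

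Merge the runs in phases $j=1,\dots,k$. In phase $j$, for each $\rho_i$ that contains $u_j$, delete in order its remaining private tuples that precede $u_j$. Then delete $u_j$.

Fix $i<k$. Private tuples of the other runs are not over $V_i\cup Z_i$. For $j\le i$, the tuple $u_j$ is over $V_i\cup Z_i$ iff it occurs in $\rho_i$. Hence the merged sequence up to $u_i$, restricted to the tuples over $V_i\cup Z_i$, is exactly $\rho_i$. The witnesses of $\rho_i$ read only such tuples. They therefore justify the deletion of its private tuples and of $u_i$.

Finally, the tuples over $W$ deleted before $u_k$ are exactly $u_1,\dots,u_{k-1}$. So the assignment of the scene justifies $u_k$, and $u_k$ has the same history as in $\rho$. ∎

**Proof of Theorem 5.1.** For item 1, let $t=R(\bar a)$ with $R\in O$. If $t\in Res(P,D)$, then $\mathrm{Del}_R(\bar a)$ is derived, by Lemma A.3.

Conversely, suppose it is derived. By Lemma A.4, a run on some finite blow-up $B$ deletes a copy $t'$ of $t$. By order independence on $O$, the tuple $t'$ belongs to every outcome on $B$. By Lemma A.2, $t$ then belongs to every outcome on $D$.

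For item 2, let the table $H$ be the copy of $R_H$. In each rule, replace every intensional atom by its delta atom, and add the plain copy of the head to the body. The only deletable tuple that a rule reads through a plain atom is now its own head. So an enabled assignment stays enabled until its head is deleted, and on every database the only outcome is the least fixpoint of the rules. When each $H$ is a copy of $R_H$, this is the result of the Datalog program. ∎

**Proof of Proposition 5.3.** The relations $E$, Red and Blue are never deleted. The unary relations $F_1,F_2,F_3$ and Out may be. A *cell* is a value $x$ with $F_1(x),F_2(x),F_3(x)\in D$. Its *state* lists the indices of the deleted tuples among these three.

State $1$ carries the color red. States $2$ and $12$ carry blue. States $13$, $23$ and $123$ carry both. A color is *offered* to $x$ if $x$ is in the relation of that color, or if $E(y,x)$ holds for a cell $y$ that carries it. The program $P$ has the following transitions:

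- if red is offered: $\emptyset\to1$, $\ 2\to23$, $\ 12\to123$;
- if blue is offered: $\emptyset\to2$, $\ 1\to13$;
- unconditionally: $2\to12$, $\ 13\to123$, $\ 23\to123$.

It also deletes $\mathrm{Out}(x)$ if $x$ carries red. A state is tested by three plain or delta atoms, so all of this is expressible by delta rules.

A cell never loses a color and gains only offered ones. In an outcome it carries every offered color, and it is in state $\emptyset$, $1$, $12$ or $123$. So its final state is determined by reachability from Red and Blue through cells, and $P$ is order independent.

Suppose $P'$ exists. Let $D_1,D_2$ be disjoint $E$-paths of $n$ cells, where $n$ exceeds the number of variables in any rule of $P'$. Let the values increase along each path and exceed the constants of $P'$. The first cell is Red in $D_1$ and Blue in $D_2$, and both last cells are in Out.

On $D_1$, the result consists of the $F_1$-tuples and the Out-tuple. So $P'$ derives the Out-tuple by an assignment whose delta atoms are all $F_1$-tuples. Some cell is not used by this assignment. Move every variable that is mapped to a later cell to the corresponding cell of $D_2$. No atom crosses the unused cell and types are preserved, so this gives an assignment in $D_1\cup D_2$.

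All $F_1$-tuples are in $Res(P,D_1\cup D_2)=End(P',D_1\cup D_2)$. Hence the Out-tuple of $D_2$ is in this set as well. But its cell never carries red, a contradiction. ∎

### Proofs from Section 5.2

**Proof of Theorem 5.4.** Necessity follows from Proposition 3.4.

For sufficiency, let $L$ be monotone and decidable in polynomial time, and take $\Pi_L$ from Fact 3. The *round relations* are One, Zero and the intensional predicates of $\Pi_L$, each with an extra first argument $r$. The *work relations* are these, a ternary relation Cnt, and a unary relation Open. Let $k$ be their largest arity, and add a $k$-ary relation $K$. Below we omit from each body the mandatory plain copy of its head.

*Defect rules.* A *defect* is any of the following:

- two distinct Min values;
- two distinct Max values;
- a value with two distinct successors;
- a Max value with a successor.

Each defect is a conjunctive query with at most one inequality. We add rules that delete every tuple of $K$, $G$ and the work relations if a defect exists.

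*Inspection rules.* Let $\mathit{all}(\bar x)$ be the conjunction of the plain atoms $W(x_1,\dots,x_{\mathrm{arity}(W)})$ over all work relations $W$. For $1\le p\le k$, let $\mathit{next}_p(\bar y,\bar x)$ state that $y_l=x_l$ for $l<p$, that $\mathrm{Succ}(y_p,x_p)$ holds, and that $\mathrm{Max}(y_l)$ and $\mathrm{Min}(x_l)$ hold for $l>p$. Add
$$\Delta_K(\bar x)\text{ :- }\mathit{all}(\bar x),\ \mathrm{Min}(x_1),\dots,\mathrm{Min}(x_k),$$
$$\Delta_K(\bar x)\text{ :- }\mathit{all}(\bar x),\ \Delta_K(\bar y),\ \mathit{next}_p(\bar y,\bar x).$$

*Computation rules.* Each rule below also contains $\mathrm{Min}(o)$, $\mathrm{Max}(z)$, and $\Delta_K(y,\dots,y)$ for each of its variables $y$, including $o$ and $z$.

```
(1) ΔCnt(i,j,o)   :- (no further atoms)
(2) ΔCnt(i,j',r)  :- ΔCnt(i,j,r), Succ(j,j')
(3) ΔCnt(i,j',r') :- ΔCnt(i,j,r), Succ(j,j'), Succ(r,r'), U(j'), i≠j'
(4) ΔOne(r,i)     :- Zero(r,i), U(i), Succ(j,i)
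(5) ΔZero(r,i)    :- One(r,i), ΔCnt(i,z,r)
(6) the rules of Π_L, with X(x) replaced by ΔX(r,x)
    for each round relation X
(7) ΔOpen(r)      :- Succ(r,r'), ΔCnt(o,z,r')
(8) ΔX(r,x)       :- ΔOpen(r)        for each round relation X
(9) ΔG            :- Open(r), ΔAcc(r)
```

Let $D$ be any database. The relations Min, Max, Succ and $U$ are never deleted. If $D$ has a defect, the only outcome consists of all tuples of $K$, $G$ and the work relations. Assume from now on that it has none.

Let $K_0$ be the set of tuples derivable by the inspection rules alone. If $K_0$ contains no tuple $K(z,\dots,z)$ with $\mathrm{Max}(z)$, then no computation rule ever fires, and $K_0$ is the only outcome.

Otherwise, Min and Max are singletons. All values in $K_0$ are Succ-reachable from the Min value, so the Max value is too. As there is no defect, the reachable values form a simple path ending there. We name them $0,\dots,n$. An inspection rule can only delete a tuple over this path, and only after its lexicographic predecessor, if it has one. Hence every maximal run starts by deleting all $K$-tuples over the path in lexicographic order, and all work tuples over the path are in $D$. After that only computation rules fire, with all variables on the path.

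Let $w$ be the word given by $U$ at positions $1,\dots,n$, and let $m$ be its number of ones. We now determine every outcome.

*Counters.* By (1)–(3), $\mathrm{Cnt}(i,j,r)$ is deleted iff at least $r$ positions in $\{1,\dots,j\}\setminus\{i\}$ carry ones. By (7), $\mathrm{Open}(r)$ is deleted iff $r<m$.

*Rounds $r<m$.* By (8), all round tuples over the path with first argument $r$ are deleted.

*Rounds $r\ge m$.* Rule (8) never fires. Rule (4) applies only to positions that carry a one. Rule (5) applies only if $r=m$, and only to the remaining positions, including $0$. So these rules never compete, and each fires wherever it applies. The rules (6) then compute a least fixpoint from a determined input. In round $m$, this is the computation of $\Pi_L$ on $w$.

*The tuple $G$.* Suppose $G\in D$. If $w\in L$, then $\mathrm{Acc}(m)$ is deleted and $\mathrm{Open}(m)$ is not, so every outcome contains $G$.

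Conversely, suppose (9) fires for some $r$. At that moment $\mathrm{Open}(r)$ is present, so (8) has not fired in round $r$. Rules (4) and (5) disable each other, so for each $i$ at most one of $\mathrm{One}(r,i)$ and $\mathrm{Zero}(r,i)$ has been deleted. Let $w'$ have ones exactly where $\mathrm{One}(r,i)$ has been deleted. Then $w'\le w$ bitwise, and the rules (6) have derived Acc from a subset of the input of $\Pi_L$ for $w'$. Hence $w'\in L$, and $w\in L$ by monotonicity.

The outcome is therefore unique on every database. On $D_w$, it contains $G$ iff $w\in L$. ∎

**Proof of Corollary 5.5.** Let $L$ consist of the words of length $k^2$, for any $k\ge1$, that encode a $k\times k$ bipartite graph with a perfect matching. This language is monotone and decidable in polynomial time. Let $P$ accept it, by Theorem 5.4.

Suppose a Datalog program with comparisons decides whether $G\in Res(P,D)$. For fixed $n=k^2$, the databases $D_w$ differ only in $U$. Ground the program over $\{0,\dots,n\}$ and its own constants. All comparisons, and all base atoms other than $U$-atoms, become truth values. There are polynomially many ground atoms and rules, so the fixpoint is reached after polynomially many iterations. Unrolling them gives a monotone circuit of polynomial size for perfect matching, contradicting Fact 4. ∎
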